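# CLIENT COMPLEXITY OF FEDERATED BILEVEL OPTIMIZATION WITHOUT LIPSCHITZ LOWER-LEVEL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent guarantees for federated bilevel optimization with lower-level constraints assume that the projection onto the feasible set is Lipschitz in the upper-level variable. The Lipschitz constant can be arbitrarily large even for two linear inequalities. We ask how many clients must be contacted to reach a Goldstein stationary point in dimension $n$ when the feasible sets are only Lipschitz in Hausdorff distance, and we determine the dependence on $n$ up to a logarithm. (i) A zeroth-order method needs $O(\sqrt n)$ contacts, for both the global and the personalized problem. (ii) When the lower level is shared and smooth, the number of upper-level contacts is independent of the dimension and of the number of constraints. The method smooths with the Gaussian that maximizes the expected lower-level value. (iii) When constraints are client-specific, $\Omega(\sqrt n/\log n)$ clients are necessary, even if each has only two smooth constraints and uploads its entire problem to a server with unlimited computation. The same bound holds for a shared lower level without smoothness.

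## 1 INTRODUCTION

Federated systems often have many more clients than they can contact. For Lipschitz losses, the number of contacts needed to reach approximate stationarity depends neither on the population size nor on the dimension. We study whether this remains true when the losses are defined through constrained lower-level problems. Following Anonymous (2026), we consider the global problem

$$\min_{x\in\mathbb R^n}F(x):=\frac1m\sum_{i=1}^m f_i(x,y(x)),\qquad y(x)=\arg\min_{y\in Y(x)}\frac1m\sum_{i=1}^m h_i(x,y),\tag{GFBO}$$

and the personalized problem

$$\min_{x\in\mathbb R^n}F(x):=\frac1m\sum_{i=1}^m f_i(x,y_i(x)),\qquad y_i(x)=\arg\min_{y\in Y_i(x)}h_i(x,y).\tag{PFBO}$$

Here $f_i=\mathbb E_\xi\tilde f_i(\cdot,\cdot,\xi)$ is Lipschitz, $h_i$ is strongly convex in $y$, and the feasible sets are convex. That work obtains upper-level communication bounds of the same order for both problems under the condition

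$$\|\Pi_{Y(x)}(z)-\Pi_{Y(x')}(z)\|\le L_Y\|x-x'\|\quad\text{for all }x,x',z.\tag{P}$$

Condition (P) is much stronger than a bound $L_H$ on the speed of $Y(x)$ in Hausdorff distance. The wedge $\{y\in\mathbb R^2:y_2\ge|x-ay_1|\}$ has $L_H\le1$ for every $a>0$, but its tip moves at speed $L_Y=1/a$. A uniform Slater condition controls $L_H$ and does not control $L_Y$. This leads to our question: *how many clients are needed when only $L_H$ is bounded, and is the answer still the same for the two problems?*

**Key challenges.** *(i)* Without (P), the implicit losses are only Hölder continuous with exponent $1/2$. *(ii)* Any smoothing must be common to the clients, since gradients taken at different points do not certify stationarity of their average. *(iii)* A Hölder function is steep only over short distances. A lower bound must therefore hide a long descent direction from a server that sees entire client functions.

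**Our Approach and Contributions.** We count *contacts*, meaning participations of clients at the upper level. A method that runs $R$ rounds with $s$ clients per round makes $sR$ contacts. In PFBO, a client's data are accessible only through a contact. In GFBO, calls to the common lower-level problem are not counted, as in the upper-level complexity of Anonymous (2026).

Table 1: Number of contacts for large populations, at fixed small accuracy and fixed remaining constants.

| Lower level | GFBO | PFBO |
|---|---|---|
| Condition (P) (known) | $O(1+L_Y^2)$ | $O(1+L_Y^2)$ |
| Hausdorff-Lipschitz (this work) | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(\sqrt n)$ |
| Hausdorff-Lipschitz and smooth (this work) | $O(1)$ | $\tilde\Theta(\sqrt n)$ |

*(i) A guarantee without Lipschitz projections.* Spherical smoothing reaches $(\eta,\epsilon)$-stationarity with $O(\sqrt n\,\eta^{-2}\epsilon^{-3})$ contacts (Theorem 3.1).

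*(ii) A dimension-free guarantee for a shared smooth lower level.* The curvature of the lower-level value function controls the steepness of all implicit losses at once. Maximizing the smoothed value function over the smoothing covariance bounds this curvature in every direction. This gives $O(\eta^{-3}\epsilon^{-5})$ contacts (Theorem 3.2).

*(iii) An information-theoretic lower bound.* In the other three cases, $\Omega(\sqrt n/(\eta\epsilon^2\log n))$ distinct clients are necessary (Theorem 3.4). The bound places no restriction on oracles, messages, memory or local work.

**Related work and gaps in the literature.** For Lipschitz objectives, Zhang et al. (2020) gave dimension-free rates for Goldstein stationarity. Cutkosky et al. (2023) obtained the optimal stochastic rate, which yields the first row of Table 1 when the client is treated as the random sample. Kornowski and Shamir (2024) gave the zeroth-order counterpart. Our outer loop is a variant of these methods. Kornowski (2026) proved a matching lower bound for zero-respecting methods with exact gradients.

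To our knowledge, the published Goldstein rates for constrained strongly convex lower levels use a Lipschitz solution map (Kornowski et al., 2024; Anonymous, 2026), as does the federated zeroth-order method of Qiu et al. (2023). Slater's condition does not provide this property (Robinson, 1982). Linear independence of the active constraint gradients, the usual remedy, is not a prevalent property when required at every $x$ (Jiang et al., 2026).

We borrow several other ideas. The Hölder estimate is classical (Daniel, 1974). Bounding the variation of a solution by second differences of a value function is in the spirit of Santambrogio (2018). Our hard losses take a maximum over a random subset of a code, a device of Feldman (2016), and the code is list-recoverable in the sense of Guruswami and Indyk (2001).

## 2 ALGORITHM OUTLINE

Algorithm 1 works in epochs. Within an epoch it learns a displacement $u$ by online gradient descent (Zinkevich, 2003), using smoothed gradients averaged along the segment from $x$ to $x+u$. Write $\tilde F_i(x,\xi)=\tilde f_i(x,y_i(x),\xi)$ and $F_i=\mathbb E_\xi\tilde F_i$, with $y_i=y$ in GFBO. Put $D=\eta/2$, and assume $n\ge2$.

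**(I) Spherical scheme for GFBO and PFBO.** The perturbation $v$ is uniform on the sphere of radius $D$. Its covariance is $\Gamma=(D^2/n)I$. We use $K=n$ local steps.

**(II) Adapted scheme for GFBO.** Let $V(x)$ be the optimal value of the lower-level problem. Given $x$, $u$ and $r>0$, the server chooses

$$\Gamma\in\arg\max\Big\{\mathbb E\,V(x+\theta u+\Gamma^{1/2}Z):\ \Gamma\succeq\tfrac{r^2}{2n}I,\ \operatorname{tr}\Gamma=r^2\Big\},\tag{1}$$

where $\theta\sim\mathrm{Unif}[0,1]$ and $Z\sim\mathcal N(0,I)$ are independent. The perturbation is $v\sim\mathcal N(0,\Gamma)$, and $K=4n^2$.

---
**Algorithm 1** Zeroth-order method with segment averaging

**Input:** $x^0$, integers $P,T$, and stepsize $\lambda=D/(M\sqrt T)$.

For $p=0,\dots,P-1$:

1. Set $u_1=0$.
2. For $t=1,\dots,T$:
   - Choose $\Gamma$ by scheme (I) or (II) at $(x^p,u_t)$, and contact a uniformly random client $i$.
   - Draw independent $(\theta_k,v_k,\xi_k)$ for $k\le K$, and put $z_k=x^p+\theta_ku_t$. In GFBO the server supplies $y(z_k\pm v_k)$.
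   - The client returns $g_t=\frac1{2K}\sum_k\big(\tilde F_i(z_k+v_k,\xi_k)-\tilde F_i(z_k-v_k,\xi_k)\big)\Gamma^{-1}v_k$.
   - Set $u_{t+1}=\Pi_{D\mathbb B}(u_t-\lambda g_t)$.
3. Set $x^{p+1}=x^p+u_t$ for a uniformly random $t\in[T]$.

**Return** $\bar x=x^p$ for a uniformly random $p\in\{0,\dots,P-1\}$.

---

Below, $(h,Y,y)$ stands for the common lower level in GFBO and for each client's lower level in PFBO.

**Assumption 2.1.**

(i) *Upper level.* The function $\tilde f_i(\cdot,\cdot,\xi)$ is $L_f(\xi)$-Lipschitz in each argument, with $\mathbb E L_f(\xi)^2\le L_f^2$. Also, $\sup_{x^0+\eta\mathbb B}F-\inf F\le\Delta$.

(ii) *Lower-level objective.* The function $h$ is $\mu$-strongly convex in $y$, the gradient $\nabla_yh$ is $L_h$-Lipschitz in each argument, and $\|\nabla_yh(x,y(x))\|\le G$.

(iii) *Feasible sets.* Each $Y(x)$ is nonempty, closed and convex, and $Y(x')\subseteq Y(x)+L_H\|x-x'\|\mathbb B$.

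**Assumption 2.2 (smooth lower level).** The gradient $\nabla h$ is $L_h$-Lipschitz in $(x,y)$. For all $x,v$ and $y_\pm\in Y(x\pm v)$,

$$\operatorname{dist}\big(\tfrac12(y_++y_-),Y(x)\big)\le\kappa\|v\|\big(\|v\|+\|y_+-y_-\|\big).$$

**Remark 2.3.** The last condition holds with $\kappa=0$ if $Y$ has a convex graph. Lemma A.3 verifies both conditions on $Y$ for any number of smooth inequalities under a uniform Slater condition.

Since $F$ need not be locally Lipschitz, we define stationarity without derivatives.

**Definition 2.4.** Say that $F$ *rises at rate* $\gamma\ge0$ along a unit vector $w$ around $x$ if, for some $\eta'>\eta$,

$$F(z+tw)-F(z)\ge\gamma t\quad\text{whenever }t\ge0\text{ and }z,\,z+tw\in x+\eta'\mathbb B.$$

Let $\mathcal G_\eta(x)$ be the supremum of these rates over all $w$, or $0$ if there are none. The point $x$ is $(\eta,\epsilon)$-stationary if $\mathcal G_\eta(x)\le\epsilon$.

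For locally Lipschitz $F$, this is exactly the Goldstein measure $\operatorname{dist}(0,\partial_\eta F(x))$ (Lemma A.1).

## 3 CONVERGENCE ANALYSIS

Define

$$L=L_f\Big(1+\frac{L_h}\mu\Big),\qquad H=L_f\sqrt{\frac{2GL_H}\mu},\qquad L_0=L_f\Big(1+\frac{L_h}\mu(1+L_Y)\Big),$$

with $L_0=\infty$ if (P) fails. In the two upper bounds, let $0<\epsilon\le\min\{L_f,\Delta/\eta\}$, and take $P=\lceil12\Delta/(\eta\epsilon)\rceil$ and $T=\lceil36M^2/\epsilon^2\rceil$.

**Theorem 3.1.** Consider GFBO or PFBO under Assumption 2.1. Run Algorithm 1 with scheme (I) and $M^2=\min\{4L_0^2,\ 8L^2+16H^2\sqrt n/\eta\}$.

(i) [Error bound] $\mathbb E\,\mathcal G_\eta(\bar x)\le\epsilon$.

(ii) [Client complexity] The number of contacts is

$$O\Big(\frac{\Delta}{\eta\epsilon^3}\min\Big\{L_0^2,\ L^2+\frac{H^2\sqrt n}{\eta}\Big\}\Big).$$

For the next result, put

$$a=L_h+2G\kappa,\quad \ell=a+\frac{2a^2}\mu,\quad \ell'=\ell+L_h(1+L_H^2),\quad L_1=L_f\big(1+\sqrt{8\ell'/\mu}\big).$$

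Note that $L_1\ge L$.

**Theorem 3.2.** Consider GFBO under Assumptions 2.1 and 2.2. Run Algorithm 1 with scheme (II) and

$$r=\min\Big\{\frac{\eta\epsilon}{96L_1},\Big(\frac{\eta\epsilon}{96H}\Big)^2\Big\},\qquad M^2=4L_1^2+\frac{9H^2}r.$$

(i) [Error bound] $\mathbb E\,\mathcal G_\eta(\bar x)\le\epsilon$.

(ii) [Client complexity] The number of contacts is

$$O\Big(\frac{\Delta}{\eta\epsilon^3}\Big(L_1^2+\frac{H^4}{\eta^2\epsilon^2}\Big)\Big).$$

**Remark 3.3.** Theorem 3.2 treats (1) as solved exactly, and we do not bound the lower-level work that this requires. If the $h_i$ are quadratic, one aggregation of their coefficients lets the server do all of that work alone. Inexact values of $y$ in the estimator are covered by Remark A.5.

**Theorem 3.4.** There is an absolute constant $c>0$ with the following property. Let $0<\eta\le1$, $0<\epsilon\le c$, $m\ge c^{-1}n\log n$, and

$$\frac1{\eta\epsilon}\le\Lambda\le\frac{c\,n^{1/4}}{\sqrt\eta}.$$

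Consider any randomized method that adaptively contacts at most $c\Lambda^2/(\epsilon^2\log\Lambda)$ distinct clients and receives all their data. In each class below, there is an instance with $x^0=0$ and $\Delta=40\eta\epsilon$ on which its output satisfies $\mathbb P(\mathcal G_\eta(\bar x)\ge2\epsilon)\ge3/4$.

(i) [Client-specific smooth constraints] PFBO with two lower-level variables and two inequalities per client, satisfying Assumptions 2.1 and 2.2 with $L_f=\mu=L_h=L_H=\kappa=1$ and $G=3$, and satisfying (P) with $L_Y=\Lambda$.

(ii) [Shared constraints without smoothness] GFBO with a lower level known to the method, satisfying Assumption 2.1 with $\mu=L_h=L_H=1$, $G=3$ and $L_f=8$.

In particular, if $n\ge c^{-4}\eta^{-2}\epsilon^{-4}$, then $\Omega(\sqrt n/(\eta\epsilon^2\log n))$ clients are necessary.

*Proof sketch.* Full proofs are in the appendix.

*Step 1: Short distances.* The descent direction is spread over $k\asymp\Lambda^2/\epsilon^2$ hidden coordinates. Each client's constraint produces a steep, narrow ramp in one of them. On average these ramps give a slope of order $\epsilon$.

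*Step 2: Long distances.* Beyond the ramps, a Lipschitz term continues the slope. Each client holds this term among exponentially many decoys. At any given point, few clients have an active decoy.

*Step 3: Counting.* A stationary point determines a short list containing the hidden direction. There are $e^{\Omega(k)}$ candidates, and a contact increases the probability of finding such a list by at most a polynomial factor.

**Remark 3.5.** *(i) Tightness.* Theorems 3.1 and 3.4 differ by a factor $O(\log\Lambda\cdot\Delta/(\eta\epsilon))$. They therefore match up to a logarithm in $n$, and also in $\eta$ and $\epsilon$ when $\Delta=40\eta\epsilon$.

*(ii) The cost of $L_Y$.* For this $\Delta$, large $n$ and $L_Y\ge1/(\eta\epsilon)$, the client complexity of PFBO is $\tilde\Theta(\epsilon^{-2}\min\{L_Y^2,\sqrt n/\eta\})$.

*(iii) Heterogeneity.* In the hard instances, $F$ itself is $29\epsilon$-Lipschitz. The cost comes from differences between clients, and no control-variate scheme can remove it.

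## 4 HARD INSTANCES

We now define the instances for Theorem 3.4. Let $[z]_\tau$ denote $z$ clipped to $[-\tau,\tau]$. Set

$$\tau=\Lambda^{-2},\quad b=\Big\lfloor\frac{\Lambda^2}{16\cdot10^4\epsilon^2}\Big\rfloor,\quad k=10^4b,\quad q=\Big\lceil\frac{e^3(204\eta/\tau)^2}{b}\Big\rceil,\quad Q=10^4q.$$

For small $c$, both $\Lambda$ and $b$ are large, and

$$4\epsilon\sqrt{k\tau}\le1,\qquad \tau\sqrt k\le\eta,\qquad kq\le n,\qquad 20qQ\le\Lambda^5.\tag{2}$$

The first two bounds follow from $k\le\Lambda^2/(16\epsilon^2)$ and $\Lambda\ge1/(\eta\epsilon)$. The last two follow from $kq=O(\eta^2\Lambda^4)=O(c^4n)$ and $q=O(\Lambda^2)$.

**The code.** Label $kq$ of the coordinates by $[k]\times[q]$. Call a set $A$ of labels *small* if $|A|\le e^{-3}bq$. Say that $A$ *covers* a word $\sigma\in[q]^k$ if $(j,\sigma_j)\in A$ for at least $b$ indices $j$. Lemma A.8 provides a family $\mathcal C$ of $\lfloor e^b\rfloor$ words such that each small set covers fewer than $Q$ of them. Repeated words count as distinct members.

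Let $A(x)$ be the set of labels $\iota$ with $|x_\iota|\ge\tau$. It is small whenever $\|x\|\le204\eta$. Define

$$\phi_\sigma(x)=\frac1{\sqrt k}\min_{I\subseteq[k],\,|I|=k-b}\ \sum_{j\in I}(x_{j,\sigma_j}-\tau)_+.$$

This function is nonnegative and $1$-Lipschitz. If $A(x)$ does not cover $\sigma$, then $\phi_\sigma$ vanishes near $x$ and near $-x$.

**The clients.** Draw $\sigma^*$ uniformly from $\mathcal C$. Given $\sigma^*$, each client $i$ independently receives two independent objects:

- a label $\iota_i=(J_i,\sigma^*_{J_i})$, where $J_i$ is uniform on $[k]$;
- a set $\mathcal S_i\subseteq\mathcal C$ that contains $\sigma^*$ and contains every other word independently with probability $1/(20Q)$.

Let $\psi(0)=0$ and $\psi'(z)=\min\{1,(2-|z|)_+\}$. The lower level of client $i$ is

$$h_i(x,y)=\tfrac12y_1^2+\tfrac12(y_2+1)^2,\qquad Y_i(x)=\{y\in\mathbb R^2:\ y_2\ge|\psi(x_{\iota_i})-\sqrt\tau\,y_1|\}.\tag{3}$$

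With $\varphi_i(x)=\min\{4\eta,\max_{\sigma\in\mathcal S_i}\phi_\sigma(x)\}$, its upper-level loss is

$$f_i(x,y)=4\epsilon\Big(\sqrt{k\tau}\,[y_1]_{\sqrt\tau}+\varphi_i(x)-\varphi_i(-x)+4(\|x\|-200\eta)_+\Big).\tag{4}$$

In (3) and (4), $y_1$ and $y_2$ denote the two entries of $y$.

## 5 CONCLUSION

Without Lipschitz projections, the global and personalized problems have different client complexities. A lower level that is both shared and smooth allows a dimension-free number of contacts. Dropping either property raises that number to $\tilde\Theta(\sqrt n)$. We have not determined the dependence on $\Delta$ when $\Delta\gg\eta\epsilon$. Our hard losses also have exponentially long descriptions, and we do not know whether succinct instances are as hard.

## A APPENDIX

### A.1 NOTATION

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\Pi$ is the Euclidean projection. The set $\partial_\eta F(x)$ is the convex hull of the Clarke subgradients at points of $x+\eta\mathbb B$. We write

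$$\omega(t)=Lt+H\sqrt t,\qquad \delta^2_vW(x)=W(x+v)+W(x-v)-2W(x).$$

### A.2 PRELIMINARIES

**Lemma A.1.** If $F$ is locally Lipschitz, then $\mathcal G_\eta(x)=\operatorname{dist}(0,\partial_\eta F(x))$.

*Proof.* If $F$ rises at rate $\gamma$ along $w$, then $\langle g,w\rangle\ge\gamma$ for all $g\in\partial_\eta F(x)$, so the distance is at least $\gamma$. Conversely, let the distance be $d>0$, and let $w$ be the direction of the element of least norm. Then $\langle g,w\rangle\ge d$ on $\partial_\eta F(x)$. For $\gamma<d$, upper semicontinuity and compactness give $\langle g,w\rangle\ge\gamma$ for all subgradients on a slightly larger ball. Lebourg's mean value theorem shows that $F$ rises at rate $\gamma$. □

**Lemma A.2.** Let Assumption 2.1 hold, and put $t=\|x-x'\|$. Then

$$|\tilde F_i(x,\xi)-\tilde F_i(x',\xi)|\le\frac{L_f(\xi)}{L_f}\min\{\omega(t),L_0t\}.$$

*Proof.* Optimality of $y(x)$, tested at $\Pi_{Y(x)}(z)$, gives

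$$\langle\nabla_yh(x,y(x)),z-y(x)\rangle\ge-G\operatorname{dist}(z,Y(x))\quad\text{for all }z.\tag{5}$$

Apply (5) with $z=y(x')$, exchange $x$ and $x'$, and add. With $d=\|y(x)-y(x')\|$, strong convexity yields $\mu d^2-L_htd\le2GL_Ht$. Hence $d\le L_ht/\mu+\sqrt{2GL_Ht/\mu}$.

The point $y(x)$ is also the fixed point of the $(1-\mu/L_h)$-contraction $y\mapsto\Pi_{Y(x)}(y-\nabla_yh(x,y)/L_h)$. Under (P), replacing $x$ by $x'$ changes this map by at most $(1+L_Y)t$. Thus $d\le(L_h/\mu)(1+L_Y)t$. Both claims follow, since the loss changes by at most $L_f(\xi)(t+d)$. □

**Lemma A.3.** Let $Y(x)=\{y\in Y_0:g_j(x,y)\le0\text{ for all }j\}$, where $Y_0$ is closed and convex with diameter $d_0$. Suppose that each $g_j$ is convex in $y$, is $L_g$-Lipschitz in $x$, and has an $L_g$-Lipschitz gradient. Suppose that each $Y(x)$ contains a point where all $g_j\le-\varsigma<0$. Then the conditions on $Y$ in Assumptions 2.1 and 2.2 hold with $L_H=\kappa=d_0L_g/\varsigma$.

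*Proof.* Moving $y\in Y_0$ toward the Slater point gives $\operatorname{dist}(y,Y(x))\le(d_0/\varsigma)\sup_jg_j(x,y)_+$. This proves the claim for $L_H$. For any $g$ with an $L_g$-Lipschitz gradient, adding the Taylor bounds at $(x,y_+)$ and $(x,y_-)$ gives

$$g(x,y_+)+g(x,y_-)\le g(x+v,y_+)+g(x-v,y_-)+L_g\|v\|(\|v\|+\|y_+-y_-\|).\tag{6}$$

Apply (6) to each $g_j$ and use convexity in $y$ to obtain the claim for $\kappa$. □

**Lemma A.4.** In Algorithm 1, let $\bar g_t$ be the mean of $g_t$ given the past. Suppose that $\Psi(x^0)-\inf\Psi\le\Delta$, that $\chi\ge0$, and that in every round:

(a) the conditional second moment of $g_t$ is at most $M^2$;

(b) $\Psi(x^p+u_t)-\Psi(x^p)\le\langle\bar g_t,u_t\rangle+D\chi$;

(c) $\langle\bar g_t,w\rangle\ge\gamma/2-\chi$ whenever $F$ rises at rate $\gamma$ along $w$ around $x^p$.

Then

$$\mathbb E\,\mathcal G_\eta(\bar x)\le\frac{4\Delta}{\eta P}+\frac{2M}{\sqrt T}+4\chi.$$

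For our choices of $P$ and $T$, this is at most $\epsilon$ if $\chi\le\epsilon/12$.

*Proof.* Condition on the start of epoch $p$, and fix $u\in D\mathbb B$. Nonexpansiveness of the projection gives

$$2\lambda\langle g_t,u_t-u\rangle\le\|u_t-u\|^2-\|u_{t+1}-u\|^2+\lambda^2\|g_t\|^2.$$

Sum over $t$, take expectations, and use (a) and (b):

$$\mathbb E\Psi(x^{p+1})-\Psi(x^p)\le D\chi+\frac{DM}{\sqrt T}+\frac1T\sum_t\mathbb E\langle\bar g_t,u\rangle.$$

Choose $u=-Dw$, apply (c), and take the supremum over $(w,\gamma)$. If $\mathcal G_\eta(x^p)=0$, choose $u=0$ instead. In both cases,

$$\tfrac D2\,\mathcal G_\eta(x^p)\le\Psi(x^p)-\mathbb E\Psi(x^{p+1})+\frac{DM}{\sqrt T}+2D\chi.$$

Averaging over $p$ proves the claim. □

**Remark A.5.** Suppose that lower-level solutions have mean squared error at most $\varepsilon_y$ at each query, independently of $\xi$. Then $g_t$ changes by at most $L_f\sqrt{\varepsilon_y\operatorname{tr}\Gamma^{-1}}$ in $L^2$. Lemma A.4 applies after a uniform bound on this quantity is added to $M$ and $\chi$.

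**Proof for Theorem 3.1.** Let $\Psi(x)$ be the mean of $F$ on $x+D\mathbb B$. For continuous $F$, this function is $C^1$ and

$$\nabla\Psi(z)=\frac n{2D^2}\,\mathbb E\big[(F(z+v)-F(z-v))v\big]$$

(Qiu et al., 2023, Lemma 1). Hence $\bar g_t=\int_0^1\nabla\Psi(x^p+\theta u_t)\,d\theta$, and (b) holds with $\chi=0$. All points in these averages lie in $x^p+\eta\mathbb B$, so (c) holds with $\chi=0$.

To verify (a), put $t_0=D/\sqrt{n-1}$. Let $\varphi$ have modulus of continuity $\omega$. Then

$$\omega(t)\le L't+\tfrac12H\sqrt{t_0},\qquad\text{where }L'=L+\frac H{2\sqrt{t_0}}.$$

So the $L'$-Lipschitz function $\inf_{z'}\{\varphi(z')+L'\|\cdot-z'\|\}$ is within $\frac12H\sqrt{t_0}$ of $\varphi$. By the Poincaré inequality, an $L'$-Lipschitz function has standard deviation at most $L't_0$ on a sphere of radius $D$. The standard deviation of $\varphi$ there is therefore at most $\omega(t_0)$.

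The odd part of a function has second moment at most the variance of the function. By Lemma A.2, for fixed $i$, the variable $S=\frac12(\tilde F_i(z+v,\xi)-\tilde F_i(z-v,\xi))$ thus satisfies $\mathbb ES^2\le\omega(t_0)^2$. One term $nSv/D^2$ of the estimator has second moment at most $n^2\omega(t_0)^2/D^2$. Since $\mathbb E\langle v,w\rangle^2=D^2/n$ for unit $w$, Cauchy–Schwarz bounds the squared norm of its mean by $n\omega(t_0)^2/D^2$. With $K=n$,

$$\mathbb E\|g_t\|^2\le\frac{2n\,\omega(t_0)^2}{D^2}\le4\Big(\frac{\omega(t_0)}{t_0}\Big)^2\le8L^2+\frac{16H^2\sqrt n}\eta.$$

The same argument with modulus $L_0t$ gives $4L_0^2$. Lemma A.4 proves (i), and the number of contacts is $PT$. □

### A.3 CONSTRAINED LOWER-LEVEL PROBLEM

Throughout this section, Assumptions 2.1 and 2.2 hold for GFBO. Let $W(x)=V(x)+\frac\ell2\|x\|^2$.

**Lemma A.6.** The function $W$ is convex, and

$$\tfrac\mu8\|y(x+v)-y(x-v)\|^2\le\delta_v^2W(x)\le2GL_H\|v\|+\ell'\|v\|^2.$$

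*Proof.* Put $y_\pm=y(x\pm v)$, $\bar y=\frac12(y_++y_-)$ and $d=\|y_+-y_-\|$. By (5), convexity and Assumption 2.2,

$$V(x)\le h(x,\bar y)+G\kappa\|v\|(\|v\|+d).$$

Strong convexity gives $2h(x,\bar y)\le h(x,y_+)+h(x,y_-)-\mu d^2/4$. Combining these bounds with (6) for $h$ yields

$$\delta_v^2V(x)\ge\tfrac\mu4d^2-a\|v\|(\|v\|+d)\ge\tfrac\mu8d^2-\ell\|v\|^2.$$

This is the left inequality. As $W$ is continuous, it is convex.

For the right inequality, choose points of $Y(x\pm v)$ within $L_H\|v\|$ of $y(x)$. Smoothness of $h$ gives

$$V(x\pm v)\le V(x)\pm\langle\nabla_xh(x,y(x)),v\rangle+GL_H\|v\|+\tfrac12L_h(1+L_H^2)\|v\|^2.$$

Add the two bounds. □

**Lemma A.7.** Let $\Gamma$ solve (1), and let $X=x+\theta u+v$ with $v\sim\mathcal N(0,\Gamma)$. For every client $i$ and unit vector $w$,

$$\limsup_{t\downarrow0}\Big\|\frac{F_i(X+tw)-F_i(X-tw)}{2t}\Big\|_{L^2}\le M_0:=L_1+\frac{2H}{\sqrt r}.$$

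The same bound holds for $F$.

*Proof.* The function $W$ grows at most quadratically. Its Gaussian means are therefore smooth in the center and in $\Gamma\succ0$, and the maximum in (1) is attained. Since the trace is fixed, $\Gamma$ also maximizes $J(\Gamma)=\mathbb EW(X)$.

Let $\mathsf H\succeq0$ be the Hessian of $z\mapsto\mathbb EW(X+z)$ at $0$. The heat equation gives $\nabla J(\Gamma)=\mathsf H/2$. The matrix $\Gamma'=\frac{r^2}{2n}I+\frac{r^2}2ww^\top$ is feasible in (1), so $\langle\mathsf H,\Gamma'-\Gamma\rangle\le0$. Hence

$$\tfrac{r^2}2\,w^\top\mathsf Hw\le\langle\mathsf H,\Gamma\rangle.$$

The function $j(t)=\mathbb EW(x+\theta u+tv)$ is convex and even, and $j'(1)=\langle\mathsf H,\Gamma\rangle$. By the upper bound in Lemma A.6,

$$j'(1)\le j(2)-j(1)\le j(2)-j(0)=\tfrac12\mathbb E\,\delta^2_{2v}W(x+\theta u)\le2GL_Hr+2\ell'r^2.$$

Thus $w^\top\mathsf Hw\le4GL_H/r+4\ell'$. The lower bound in Lemma A.6 now gives

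$$\limsup_{t\downarrow0}\frac{\mathbb E\|y(X+tw)-y(X-tw)\|^2}{4t^2}\le\frac2\mu\,w^\top\mathsf Hw\le\frac{8GL_H}{\mu r}+\frac{8\ell'}\mu.$$

Since $f_i$ is $L_f$-Lipschitz in each argument, the triangle inequality in $L^2$ proves both claims. □

**Proof for Theorem 3.2.** We apply Lemma A.4 with $\Psi=F$ and $\chi=4(L_1r+H\sqrt r)/\eta$. The choice of $r$ gives $\chi\le\epsilon/12$ and $r\le\eta/96$. Let $X=x^p+\theta u_t+v$.

(a) Given $i$, the mean of $g_t$ is the gradient of $z\mapsto\mathbb EF_i(X+z)$ at $0$. Its norm is at most $M_0$ by Lemma A.7. Write $v=\Gamma^{1/2}Z$. Then $\|\Gamma^{-1}v\|^2\le2n\|Z\|^2/r^2$, and

$$\mathbb E\|v\|^2\|Z\|^2=(n+2)r^2,\qquad\mathbb E\|v\|\|Z\|^2\le(n+2)r.$$

By Lemma A.2, one term of the estimator has second moment at most

$$\frac{2n}{r^2}\,\mathbb E\big[(2L^2\|v\|^2+H^2\|v\|)\|Z\|^2\big]\le4n^2\Big(2L^2+\frac{H^2}r\Big).$$

With $K=4n^2$, we obtain $\mathbb E\|g_t\|^2\le M_0^2+2L^2+H^2/r\le M^2$.

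(b) Integrating over $\theta$ gives $\langle\bar g_t,u_t\rangle=\mathbb E[F(x^p+u_t+v)-F(x^p+v)]$. By concavity of $\omega$, this differs from $F(x^p+u_t)-F(x^p)$ by at most $2\omega(r)\le D\chi$.

(c) The number $\langle\bar g_t,w\rangle$ is the limit of the mean difference quotients of $F$ in Lemma A.7. For all sufficiently small increments, the quotient is at least $\gamma$ on the event $\|v\|\le\eta/2$. The complement has probability at most $4r^2/\eta^2\le1/2$. Cauchy–Schwarz and Lemma A.7 give

$$\langle\bar g_t,w\rangle\ge\gamma/2-2M_0r/\eta\ge\gamma/2-\chi.$$

This proves (i). Part (ii) follows from $H^2/r=O(L_1^2+H^4/(\eta\epsilon)^2)$. □

### A.4 LOWER BOUND

**Lemma A.8.** The family $\mathcal C$ of Section 4 exists.

*Proof.* Draw $\lfloor e^b\rfloor$ independent uniform words, and fix a small set $A$. For one word, the events $(j,\sigma_j)\in A$ are independent, and their probabilities sum to at most $e^{-3}b$. The word is therefore covered with probability at most $(e^{-3}b)^b/b!\le e^{-2b}$. The probability that at least $Q$ words are covered is at most $(e^be^{-2b})^Q=e^{-kq}$. There are at most $2^{kq}$ sets $A$, so a union bound finishes the proof. □

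**Lemma A.9.** Every instance (3)–(4) belongs to the class in Theorem 3.4(i), and

$$F_i(x)=4\epsilon\Big(\sqrt k\,[x_{\iota_i}]_\tau+\varphi_i(x)-\varphi_i(-x)+4(\|x\|-200\eta)_+\Big).\tag{7}$$

*Proof.* Put $z=\psi(x_{\iota_i})$, so $|z|\le3/2$. The first entry of the solution minimizes $\frac12y_1^2+\frac12(1+|z-\sqrt\tau y_1|)^2$. The solution is therefore

$$\Big(\frac z{\sqrt\tau},\,0\Big)\ \text{ if }|z|\le\tau,\qquad\Big(\operatorname{sign}(z)\sqrt\tau\,\frac{1+|z|}{1+\tau},\ \frac{|z|-\tau}{1+\tau}\Big)\ \text{ otherwise}.$$

The function $\psi$ is nondecreasing and is the identity on $[-1,1]$. Hence $[y_1]_{\sqrt\tau}=[x_{\iota_i}]_\tau/\sqrt\tau$, which proves (7). The formula for the solution also shows that $G=3$ is valid.

Both $\psi$ and $\psi'$ are $1$-Lipschitz. Restoring feasibility by increasing $y_2$ therefore gives $L_H=\kappa=1$. The set $Y_i(x)$ is the translate of $Y_i(0)$ by $(\Lambda z,0)$. Since $I-\Pi_{Y_i(0)}$ is nonexpansive, (P) holds with $L_Y=\Lambda$.

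By (2), $f_i$ is $1$-Lipschitz in $y$. It is $24\epsilon$-Lipschitz in $x$. The first three terms in the bracket in (7) have a sum of absolute value at most $5\eta$. The last term is nonnegative and vanishes on $\eta\mathbb B$. Thus $\Delta=40\eta\epsilon$ is valid. □

Call an instance *regular* if the following two properties hold.

- Each $j\in[k]$ equals $J_i$ for a fraction of the clients between $0.99/k$ and $1.01/k$.
- For every small $A$, at most a tenth of the sets $\mathcal S_i\setminus\{\sigma^*\}$ contain a word covered by $A$.

For fixed small $A$, each client has such a word with probability at most $1/20$. By the Chernoff and Hoeffding bounds, the instance fails to be regular with probability at most

$$2k\,e^{-m/(3\cdot10^4k)}+2^ne^{-m/200}\le1/8.$$

On a regular instance, the client average of $\sqrt k[x_{\iota_i}]_\tau$ is $1.01$-Lipschitz. Hence $F$ is $29\epsilon$-Lipschitz.

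Define $\mathcal L(x)$ to be the family of words in $\mathcal C$ covered by $A(x)$ if $\|x\|<202\eta$, and to be empty otherwise. Then $|\mathcal L(x)|<Q$ for every $x$.

**Lemma A.10.** On a regular instance, $\sigma^*\notin\mathcal L(x)$ implies $\mathcal G_\eta(x)\ge2\epsilon$.

*Proof.* The function $F$ is Lipschitz and has one-sided directional derivatives. It suffices to find a unit vector $w$ along which the right derivative of $F/(4\epsilon)$ is at least $1/2$ at every $z\in x+2\eta\mathbb B$.

*Case 1: $\|x\|\ge202\eta$.* Take $w=x/\|x\|$. Then $\|z\|\ge200\eta$ and $\langle w,z\rangle/\|z\|\ge200/204$. The derivative is at least $4\cdot0.98-1.01-2>1/2$.

*Case 2: $\|x\|<202\eta$ and $A(x)$ does not cover $\sigma^*$.* Let $w$ equal $1/\sqrt k$ on the labels $(j,\sigma_j^*)$ and $0$ elsewhere. Among these $k$ coordinates of $z$, let $n_+$, $n_0$ and $n_-$ count those in $[\tau,\infty)$, $[-\tau,\tau)$ and $(-\infty,-\tau)$. We bound the derivatives of the three parts of (7).

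*The ramps.* Their average has right derivative at least $0.99n_0/k\ge n_0/k-0.01$.

*The code terms.* Every set $I$ in the definition of $\phi_{\sigma^*}$ omits only $b$ indices. The right derivative of $\phi_{\sigma^*}(z)-\phi_{\sigma^*}(-z)$ is therefore at least

$$\nu:=(n_++n_--2b)/k\le1.$$

Since $\phi_{\sigma^*}(\pm x)=0$, we have $\phi_{\sigma^*}(\pm z)\le2\eta<4\eta$. Moreover $\|z\|\le204\eta$, so $A(z)$ is small. By regularity, at least nine tenths of the clients have $\varphi_i=\phi_{\sigma^*}$ near both $z$ and $-z$. For the other clients, the derivative of $\varphi_i(z)-\varphi_i(-z)$ is at least $-2\ge\nu-3$. The average is thus at least $\nu-0.3$.

*The radial term.* Fewer than $b$ coordinates of $x$ in the support of $w$ have magnitude at least $\tau$. By Cauchy–Schwarz and (2),

$$|\langle w,z\rangle|\le\tau\sqrt k+\sqrt{b/k}\,\|x\|+2\eta\le6\eta.$$

The radial term is constant where $\|z\|<200\eta$, so its derivative is at least $-4\cdot6/200=-0.12$.

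The three bounds sum to at least $1-2\cdot10^{-4}-0.01-0.3-0.12>1/2$. □

**Proof for Theorem 3.4.**

(i) We may assume that the method knows $\mathcal C$ and contacts exactly $N=\lfloor c\Lambda^2/(\epsilon^2\log\Lambda)\rfloor\le m$ distinct clients. A contact reveals $(\iota_i,\mathcal S_i)$, which determines the client's problem. Given $\sigma^*=\sigma$, the successive pairs are independent with a common law $\mathbb P_\sigma$, whatever rule selects the next client. The output is a function of these pairs and of the method's independent random seed.

Let $\mathbb P_0$ be the law under which $\iota$ is uniform on $[k]\times[q]$ and, independently, each word belongs to $\mathcal S$ with probability $1/(20Q)$. Then $\mathbb P_\sigma$ is $\mathbb P_0$ conditioned on the event

$$\{\iota=(j,\sigma_j)\text{ for some }j,\ \text{ and }\sigma\in\mathcal S\}.$$

This event has probability $1/(20qQ)$. By (2), $\mathbb P_\sigma\le\Lambda^5\,\mathbb P_0$. Therefore

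$$\mathbb P\big(\sigma^*\in\mathcal L(\bar x)\big)\le\frac{\Lambda^{5N}}{|\mathcal C|}\sum_{\sigma\in\mathcal C}\mathbb P_0^{\otimes N}\big(\sigma\in\mathcal L(\bar x)\big)\le\frac{\Lambda^{5N}Q}{|\mathcal C|}\le\frac{\Lambda^{5(N+1)}}{\lfloor e^b\rfloor}\le\frac18.$$

The last step holds because $5(N+1)\log\Lambda\le b/2$ for small $c$.

With probability at least $3/4$, the instance is thus regular and $\sigma^*\notin\mathcal L(\bar x)$. By averaging, some fixed regular instance has $\sigma^*\notin\mathcal L(\bar x)$ with probability at least $3/4$ over the seed. Lemmas A.9 and A.10 complete the proof.

(ii) It suffices to realize the same functions (7) through one lower level that does not depend on the random data. Define the unit vector

$$\Phi(x)=\bigotimes_{j=1}^n(\cos\vartheta_j,\sin\vartheta_j)\in\mathbb R^{2^n},\qquad\vartheta_j=\frac{[x_j]_\tau}{2\tau}.$$

Its partial derivatives in the angles are orthonormal, so $\Phi$ is $1/(2\tau)$-Lipschitz in $x$. Let $U_j$ be the orthogonal map that swaps the two entries of the $j$th factor. Then $\langle\Phi(x),U_j\Phi(x)\rangle=\sin([x_j]_\tau/\tau)$.

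For $y=(s,t)\in\mathbb R^{2^n}\times\mathbb R$, give every client the lower level

$$h(x,y)=\tfrac12\|s\|^2+\tfrac12(t+1)^2,\qquad Y(x)=\big\{\|s\|\le\tfrac12\sqrt\tau,\ \ t\ge-\sqrt\tau\langle\Phi(x),s\rangle\big\}.$$

Increasing $t$ restores feasibility when $x$ changes, which gives $L_H\le1/4$. For $\|s\|=\rho$, the least value of $h$ is $\frac12\rho^2+\frac12(1-\sqrt\tau\rho)^2$, attained at $s=\rho\Phi(x)$. This value decreases in $\rho$ up to $\sqrt\tau/(1+\tau)\ge\sqrt\tau/2$. The solution is therefore $s=\frac12\sqrt\tau\,\Phi(x)$ and $t=-\tau/2$, so $G=3$ is valid.

In (4), replace $[y_1]_{\sqrt\tau}$ by

$$\sqrt\tau\,\arcsin\big[\langle\hat s,U_{\iota_i}\hat s\rangle\big]_{\sin1},\qquad\hat s=\Pi_{\mathbb B}(2s/\sqrt\tau).$$

This function has Lipschitz constant at most $4/\cos1<8$. At the solution it equals $[x_{\iota_i}]_\tau/\sqrt\tau$. The implicit losses are again (7), and the argument for (i) applies unchanged. □
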